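# The critical dimension for log-concavity of the mean of a Ferguson–Dirichlet process over a ball and its surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Ferguson–Dirichlet process whose parameter measure has total mass $c$ and is uniform over the unit ball of $\mathbb R^n$ or over its surface. Its random mean is asymptotically normal as $c\to\infty$, and we ask whether the density of the mean becomes log-concave. Over the spherical surface, the density is log-concave for all large $c$ if $n\le5$, and fails to be log-concave for all large $c$ if $n\ge6$. Over the ball, the corresponding ranges are $n\le3$ and $n\ge4$. Both negative statements remain true when the ball is replaced by any convex body. For the sphere and the ball, we locate the failure in the one-dimensional margins. In all sufficiently high dimensions, the mean over the spherical surface is not log-concave for any $c>0$.

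*AMS subject classifications:* primary 62E15, 60G57; secondary 60E07, 60F10.

*Keywords:* Ferguson–Dirichlet process; Gamma process; Log-concavity; Random mean; Spherically symmetric distribution.

## 1. Introduction

The distribution of the mean of the process introduced by Ferguson [7] has been studied extensively. Cifarelli and Regazzini [2] and Regazzini et al. [20] gave inversion formulas on the line. Dickey et al. [6] used the $c$-characteristic function to obtain the densities of the random means $\widetilde{\boldsymbol S}_{n,c}$ and $\widetilde{\boldsymbol B}_{n,c}$, whose parameter measures have total mass $c$ and are uniform over the unit sphere and the unit ball of $\mathbb R^n$, respectively. Their formulas involve repeated differentiation and Abel integrals, and the shape of the densities is hard to read from them.

A basic question about the shape of a prior density is whether it is log-concave. There are several reasons to expect this when $c$ is large.

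- If the parameter measure consists of finitely many atoms, each of mass at least one, the mean has a log-concave law by Prékopa's theorem [19]. For B-splines this goes back to Curry and Schoenberg [3].
- The density of $\widetilde{\boldsymbol S}_{2,c}$ is $(c/\pi)(1-|\boldsymbol x|^2)^{c-1}$ (see [12,14]), which is log-concave for $c\ge1$.
- In every dimension the mean is asymptotically normal, and it obeys a large deviation principle with a convex rate function [8,16].

More recently, Letac and Piccioni [14] proved that the mean decreases in convex order as $c$ increases, and Perrault et al. [18] bounded its cumulant generating function. Belomestny et al. [1] obtained two-sided Gaussian-type tail bounds for finitely supported parameters with sufficiently heavy atoms at both endpoints. These results do not control the second derivative of the log-density. We know of no earlier work that decides the question for the sphere with $n\ge3$ or for the ball.

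We show that the answer depends on the dimension. For large $c$, the mean $\widetilde{\boldsymbol S}_{n,c}$ is log-concave exactly when $n\le5$, and $\widetilde{\boldsymbol B}_{n,c}$ is log-concave exactly when $n\le3$. More generally, suppose that a spherically symmetric parameter on the unit ball gives mass of order $t^a$ to caps of height $t$. Then the mean is log-concave for large $c$ exactly when $a\le2$.

Informally, the reason is as follows. For $a>1$, there is a critical distance beyond which a deviation of the mean is produced by a single large atom. This is the point where the optimizer in Honda and Takemura's formula for the rate function [10] reaches the end of its range. When $a>2$, the change of mechanism is the transition between Gaussian and one-jump behavior described by Nagaev [17]. It leaves a convex corner in the log-density. When $a\le2$, the transition is too gradual to overcome the curvature of the rate function.

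Section 2 expresses the derivatives of the density of a random mean through functionals of a gamma process. Section 3 proves the dichotomy, locates the failure of log-concavity, treats all $c>0$ for spheres of high dimension, and extends the negative results to convex bodies. Section 4 contains conclusions. Three longer proofs are placed in the appendices.

## 2. Gamma functionals and the density of a random mean

**Definition 2.1.** A function $g\ge0$ on a convex set is *log-concave* if $\log g$, with values in $[-\infty,\infty)$, is concave. A function $h$ is *log-concave up to a factor $K$* if $g\le h\le Kg$ for some log-concave $g$. A random vector has either property if it has a density with that property.

Integrating a log-concave function over some of its variables gives a log-concave function [19]. Hence both properties pass from a random vector to its margins.

Let $\alpha$ be a compactly supported probability measure on $\mathbb R$, and let $\Gamma$ be a gamma process with parameter $c\alpha$ and total mass $G$. Then $U=\Gamma/G$ is a Ferguson–Dirichlet process with parameter $c\alpha$, and it is independent of $G$. Put $X=\int y\,dU(y)$.

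If $\int\log(1+|\eta|)\,d\alpha<\infty$, we call $\Gamma\eta=\int\eta\,d\Gamma$ a *gamma functional*. For imaginary $z$,

$$
\phi(z):=Ee^{z\Gamma\eta}=\exp\Big\{-c\int\log(1-z\eta)\,d\alpha\Big\}. \tag{1}
$$

For bounded $\eta$, this is the $c$-characteristic function of $\int\eta\,dU$ given in [6, Lemma 3.1]. The right side is analytic for $\operatorname{Im}z>0$. We use three known facts.

**(G1)** The variable $\Gamma\eta$ is the sum of the points, called *jumps*, of a Poisson process on $\mathbb R\setminus\{0\}$ with intensity

$$
\nu(A)=c\int_0^\infty\alpha(t\eta\in A)\,\frac{e^{-t}}{t}\,dt=\int_A\frac{c}{|v|}\int_{\{v\eta>0\}}e^{-v/\eta}\,d\alpha\,dv. \tag{2}
$$

**(G2)** By (2), $\Gamma\eta$ is self-decomposable. It is therefore unimodal, by Yamazato's theorem [23].

**(G3)** Suppose that $u<1$ almost everywhere and $\log(1-u)\in L^1(\alpha)$. Under the probability with density proportional to $e^{\Gamma u}$, the process $\Gamma$ has the original law of $(1-u)^{-1}\Gamma$ [22]. James [11] used this kind of exponential tilting to relate different Dirichlet means.

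Write $\ell(y)=1-y$ and $F(t)=\alpha(\ell\le t)$. Our main assumption is that, for some $a>0$,

$$
\alpha\text{ is symmetric on }[-1,1],\qquad F(t)\asymp t^a\quad(0<t\le2). \tag{3}
$$

In this case $\theta:=\alpha([-1,-1/2])$ is positive. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $c$ or on the point $x$ under consideration.

Hannum et al. [9] studied $X$ through the functionals $\int(y-x)\,d\Gamma(y)$. The next lemma is a tilted, local version of their device.

**Lemma 2.1.** *Assume (3) and fix $k$. For large $c$, the mean $X$ has an even density $f\in C^k(\mathbb R)$ that is positive on $(-1,1)$.*

*Let $|x|<1$, $\epsilon>0$ and $\xi=(y-x)/\epsilon$, and let $\lambda$ satisfy $\lambda\xi<1$ almost everywhere. Put $\eta=\xi/(1-\lambda\xi)$. Then $\Gamma\eta$ has a density $q\in C^k(\mathbb R)$ with $q(0)>0$. With $Q_j=q^{(j)}(0)/q(0)$, we have, as $h\to0$,*

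$$
\frac{f(x+\epsilon h)}{f(x)}=(1-\lambda h)^{c-2}\sum_{j=0}^k\binom{c-2}{j}Q_j\Big(\frac{h}{1-\lambda h}\Big)^j+o(h^k). \tag{4}
$$

**Proof.** Split $[-1,1]$ into $[1/2,1]$, $[-1,-1/2]$ and the remainder. Then

$$
X=W_1\{W_2X_1+(1-W_2)X_2\}+(1-W_1)X_3,
$$

where the $X_i$ are the random means over the three pieces, $W_1\sim\mathrm{Beta}(2c\theta,c-2c\theta)$, $W_2\sim\mathrm{Beta}(c\theta,c\theta)$, and all five variables are independent. If $\theta=1/2$, take $W_1=1$.

Given the other variables, $X$ is an affine function of $W_2$ with slope at least $W_1$. For large $c$, the density of $W_2$ lies in $C^k(\mathbb R)$ and $EW_1^{-k-1}<\infty$. Thus $f\in C^k(\mathbb R)$. Positivity follows because $(W_1,X_1,X_2)$ falls in any neighborhood of $(1,1,-1)$ with positive probability.

The variable $\Gamma\xi=G(X-x)/\epsilon$ has density $p(v)=E[\epsilon G^{-1}f(x+\epsilon v/G)]$. Since $EG^{-i-1}=1/\{(c-1)\cdots(c-i-1)\}$, we get

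$$
\frac{\epsilon^if^{(i)}(x)}{i!\,f(x)}=\binom{c-2}{i}\frac{p^{(i)}(0)}{p(0)}.
$$

By (G3), $p(v)$ is proportional to $e^{-\lambda v}q(v)$. Leibniz's rule and the identity $\binom{c-2}{i}\binom ij=\binom{c-2}{j}\binom{c-2-j}{i-j}$ give (4). □

We also need a lower bound produced by one jump.

**Lemma 2.2.** *Let $V=\Gamma\eta$, $M>0$ and $r=\nu([M,2M])$. If $r\le1/4$ and $P(|V-v_0|\le M/2)\ge3/4$, then*

$$
P(M/2\le V-v_0\le5M/2)\ge r/2.
$$

**Proof.** Let $V'$ be the sum of the jumps outside $[M,2M]$, and put $p=P(|V'-v_0|\le M/2)$. Then $3/4\le e^{-r}p+r$. The event that $|V'-v_0|\le M/2$ and exactly one jump lies in $[M,2M]$ has probability $re^{-r}p\ge r/2$. □

## 3. Log-concavity over an $n$-dimensional ball and its surface

Put $L=\log f$. We first estimate the derivatives of $L$ near the origin by the usual saddlepoint argument.

**Lemma 3.1.** *Assume (3). There is $x_0>0$ such that, uniformly for $|x|\le x_0$ as $c\to\infty$,*

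$$
-L''(x)\asymp c,\qquad L^{(k)}(x)=o(c^{k/2})\quad(3\le k\le6).
$$

**Proof.** Take $\epsilon=1$ in Lemma 2.1. For small $|x|$, the implicit function theorem gives $\lambda=\lambda(x)$ with $|\lambda|\le1/4$ and $\int\eta\,d\alpha=0$. Then $\eta$ is uniformly bounded, $s^2:=\int\eta^2d\alpha\asymp1$, and $|\eta|\ge\kappa$ on $[-1,-1/2]$. By (1),

$$
\phi(it/\sqrt c)=e^{-s^2t^2/2}+o(1),\qquad |\phi(it/\sqrt c)|\le(1+\kappa t^2/c)^{-\theta c/2}.
$$

By Fourier inversion and dominated convergence, $c^{j/2}Q_j$ differs by $o(1)$ from the $j$th derivative of $e^{-z^2/(2s^2)}$ at zero, uniformly in $x$. Put $h=z/\sqrt c$ in (4), take logarithms, and compare Taylor coefficients. This gives $L''=-c(\lambda^2+s^{-2}+o(1))$ and the remaining estimates. □

Away from the origin, a tilt that makes the mean of $\Gamma\eta$ zero need not exist. We shall instead move a *mode* to zero when possible, and otherwise use the strongest tilt available. Fix $b_0>1$, let $0\le x<1\le b\le b_0$, and make the following choice in Lemma 2.1:

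$$
\epsilon=b-x,\qquad\lambda=1,\qquad\eta=\frac{y-x}{b-y}. \tag{5}
$$

Put $\rho=\max_{1\le j\le4}|Q_j|^{1/j}$. When $1/\ell$ is integrable, define

$$
m=\int\ell^{-1}d\alpha,\qquad x^*=1-\frac1m .
$$

Fix $\delta\in(0,1/2)$. If $a\le2$, call every $x\in[0,1)$ *regular*. If $a>2$, call $x\in[0,1)$ regular when $|x-x^*|\ge c^{-1/2+\delta}$. The following estimate is proved in Appendix A.

**Lemma 3.2.** *Assume (3) and (5). The following hold uniformly in $x$ and $b$ as $c\to\infty$.*

(i) *If $q(0)=\max q$, then $\rho=O(c^{-2/5})$.*

(ii) *If $b=1$, $x$ is regular, and $q$ is nonincreasing on $[0,\infty)$, then $\rho=o(c^{-1/2})$.*

**Lemma 3.3.** *Assume (3). For large $c$, each regular $x\in[x_0,1)$ can be assigned a number $\epsilon\in(0,C]$ such that, uniformly in $x$,*

$$
\epsilon L'(x)\sim-c,\qquad\epsilon^2L''(x)\le-\frac c2,\qquad\epsilon^kL^{(k)}(x)=O(c^{3k/5})\quad(k=2,3,4). \tag{6}
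$$

**Proof.** By Lemma 3.1, there is $\kappa_0\in(0,1/2)$ such that $-L'(x_0)\ge2\kappa_0c$. Consider any $x\in[x_0,1)$, regular or not, with $-L'(x)\ge\kappa_0c$. Use (5) with

$$
b=\max\Big\{1,\ x-\frac{c-2}{L'(x)}\Big\}\le b_0:=1+\frac1{\kappa_0}.
$$

Taking logarithms in (4) gives

$$
\begin{aligned}
\epsilon L'&=-(c-2)(1-Q_1),\\
\epsilon^2L''&=(c-2)(c-3)(Q_2-Q_1^2)-(c-2)(1-Q_1)^2,\\
\epsilon^kL^{(k)}&=O\big(c+(c\rho)^k\big)\qquad(k\le4).
\end{aligned} \tag{7}
$$

The choice of $b$ makes $Q_1\le0$, with equality if $b>1$.

For small $\tau>0$, the function $e^{-\tau v}q(v)$ is unimodal by (G2) and (G3), since $\eta\ge-1$. Its derivative at zero is negative, so it is nonincreasing on $[0,\infty)$. Letting $\tau\to0$ shows that $q$ is nonincreasing there.

If $b>1$, then $\eta$ is bounded. The same argument, applied to $e^{\tau v}q(v)$, shows that $q$ is nondecreasing on $(-\infty,0]$. In this case $q(0)=\max q$, so $Q_2\le0$ and $\epsilon^2L''\le-(c-2)$.

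It follows that $-L'>\kappa_0c$ throughout $[x_0,1)$. Indeed, at a first point of equality we would have $L''\ge0$. But $b>1$ at such a point, which forces $L''<0$.

Thus the construction applies to every $x\in[x_0,1)$. Now (6) follows from (7), using Lemma 3.2(i) when $b>1$ and Lemma 3.2(ii) when $b=1$. □

The negative results need no symmetry. For them we assume only that $\alpha$ has compact support in $(-\infty,1]$ and that, for some $a>2$,

$$
F(t)\le Ct^a,\qquad F(2t)\le CF(t)\qquad(t>0). \tag{8}
$$

The second inequality bounds $F$ below by a power of $t$ near zero. Hence every sequence $c\to\infty$ has a subsequence along which

$$
cF(c^{-1/2})=c^{-\beta+o(1)}\quad\text{for some }\beta\in(0,\infty). \tag{9}
$$

Under (3) with $a>2$, conditions (8) and (9) hold with $\beta=a/2-1$. For the next two lemmas, put

$$
\eta=\frac1{m\ell}-1,\quad s^2=\int\eta^2d\alpha,\quad w=s\sqrt{c\log c},\quad V=\Gamma\eta,\quad Z=\frac cw\,\frac{V}{V+G}. \tag{10}
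$$

Here $\int\eta\,d\alpha=0$ and $0<s<\infty$. The following lemma is a logarithmic form of the transition described in [17]. Appendix B proves it under our assumptions.

**Lemma 3.4.** *Assume (8) and (9), and put $J(t)=\min\{t^2/2,\beta\}$. For fixed $0<t_1<t_2$,*

$$
P(t_1\le Z\le t_2)=c^{-J(t_1)+o(1)}.
$$

**Lemma 3.5.** *Assume (8), and put $x(t)=x^*+tw/(mc)$.*

(i) *Let $c\to\infty$ along a sequence satisfying (9), and let $I$ be an open interval containing $t^*=\sqrt{2\beta}$. Then $X$ cannot have densities that are log-concave on $x(I)$ up to a factor $c^{o(1)}$.*

(ii) *There is $\delta_0>0$ such that, for all large $c$, the mean $X$ is not log-concave up to the factor $c^{\delta_0}$.*

**Proof.** Apply (G3) with $u(y)=y$. Since $E(e^{GX}\mid X)=(1-X)^{-c}$, the law of $X$ reweighted by $(1-x)^{-c}$ is the law of

$$
1-\frac{G}{\Gamma(1/\ell)}=x(Z).
$$

Thus, if $X$ has density $f$, then $Z$ has density

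$$
p_c(t)\propto(1-tw/c)^{-c}f(x(t)). \tag{11}
$$

Suppose that (i) fails. Uniformly for bounded $t$,

$$
-c\log(1-tw/c)=tw+\tfrac12s^2t^2\log c+o(1).
$$

Therefore, near $t^*$, the function $\log p_c(t)/\log c-s^2t^2/2$ is within $o(1)$ of a concave function.

Fix small $0<h'<h$. In each of the two intervals $[t^*\pm h,\,t^*\pm h+h']$, choose a point where $p_c$ is at least its average over that interval. In $[t^*,t^*+h']$, choose a point where $p_c$ is at most its average. Apply concavity at these three points and use Lemma 3.4. Letting $c\to\infty$ and then $h'\to0$, we obtain

$$
J(t^*+h)+J(t^*-h)-2J(t^*)\ge-s^2h^2.
$$

The left side equals $-t^*h+h^2/2$, which gives a contradiction for small $h$.

If (ii) failed, $X$ would be log-concave up to a factor $c^{o(1)}$ along some sequence. A subsequence satisfies (9), contrary to (i). □

We can now prove the main result.

**Theorem 3.1.** *Let $\boldsymbol\alpha$ be a spherically symmetric probability measure on the closed unit ball of $\mathbb R^n$. Suppose that $\boldsymbol\alpha(y_1\ge1-t)\asymp t^a$ for $0<t\le2$, where $a>0$. Let $\boldsymbol X_c$ be the mean of a Ferguson–Dirichlet process with parameter $c\boldsymbol\alpha$.*

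(i) *If $a\le2$, then $\boldsymbol X_c$ is log-concave for all large $c$.*

(ii) *If $a>2$, there is $\delta_0>0$ such that, for all large $c$, $\boldsymbol X_c$ is not log-concave, even up to the factor $c^{\delta_0}$.*

**Proof.** The first coordinate of $\boldsymbol X_c$ is the mean $X$ associated with the margin $\alpha$ of $\boldsymbol\alpha$, and $\alpha$ satisfies (3). Part (ii) follows from Lemma 3.5 and Prékopa's theorem.

For (i), note that $\boldsymbol\alpha$ is a mixture of uniform laws on spheres of radius at most one. Hence $F(t)\le Ct^{(n-1)/2}$, and $a\le2$ forces $n\le5$. Following Lord [15] and Dickey et al. [6], we lift $f$ to dimension five by setting

$$
H=\Big(\frac{-1}{2\pi x}\frac d{dx}\Big)^2f=\frac{fB}{4\pi^2},\qquad B=A^2-\frac{A'}x,\qquad A=-\frac{L'}x .
$$

We claim that $H>0$ and $(\log H)''<0$ on $(-1,1)$ for large $c$.

For $|x|\le x_0$, use

$$
A(x)=-\int_0^1L''(tx)\,dt,\qquad\frac{A'(x)}x=\int_0^1A''(tx)\,dt.
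$$

Lemma 3.1 gives $A\asymp c$ and $A^{(j)}=o(c^{1+j/2})$ for $1\le j\le4$. Thus $B\asymp c^2$ and $B''=o(c^3)$. Consequently $(\log H)''\le L''+B''/B<0$.

For $x_0\le x<1$, put $B_1=x^2B=L'^2+L''-L'/x$. By (6), $\epsilon^2B_1\sim c^2$ and $\epsilon^4B_1''=O(c^{14/5})$. Therefore

$$
\epsilon^2(\log H)''\le\epsilon^2\Big(L''+\frac{B_1''}{B_1}+\frac2{x^2}\Big)\le-\frac c2+O(c^{4/5})<0.
$$

Since $H$ is even, the claim follows.

In particular, $H$ decreases on $[0,1)$, and it vanishes on $[1,\infty)$. So $H(|\boldsymbol x|)$ is log-concave on $\mathbb R^5$. Integrating out two coordinates sends a radial profile $g$ to $2\pi\int_x^\infty g(r)r\,dr$, which inverts the operator $-(2\pi x)^{-1}d/dx$. Hence $H(|\boldsymbol x|)$ is a probability density with one-dimensional margin $f$.

Its $n$-dimensional margin is log-concave and spherically symmetric, and has the same one-dimensional margins as $\boldsymbol X_c$. By the Cramér–Wold theorem, it is the density of $\boldsymbol X_c$. □

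**Corollary 3.1.** *Fix $n$. For all large $c$, the mean $\widetilde{\boldsymbol S}_{n,c}$ is log-concave if $n\le5$ and is not log-concave if $n\ge6$. For all large $c$, the mean $\widetilde{\boldsymbol B}_{n,c}$ is log-concave if $n\le3$ and is not log-concave if $n\ge4$.*

**Proof.** The margin $\alpha$ has density proportional to $(1-y^2)^{a-1}$. Here $a=(n-1)/2$ for the sphere with $n\ge2$, and $a=(n+1)/2$ for the ball. The remaining mean $\widetilde{\boldsymbol S}_{1,c}$ is an affine image of a $\mathrm{Beta}(c/2,c/2)$ variable. □

The next theorem shows that the defect of the marginal density is confined to shrinking neighborhoods of two points.

**Theorem 3.2.** *Assume (3) with $a>2$, let $s$ be as in (10), and fix $\delta\in(0,1/2)$. For large $c$, we have $L''(x)<0$ whenever $|x|<1$ and $\big||x|-x^*\big|\ge c^{-1/2+\delta}$. On the other hand, $L''(x_c)>0$ at some point*

$$
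x_c=x^*+(1+o(1))\,\frac sm\sqrt{\frac{(a-2)\log c}{c}} .
$$

**Proof.** The first assertion follows from Lemmas 3.1 and 3.3. By Lemma 3.5(i), for each open interval $I$ containing $\sqrt{a-2}$ and all large $c$, the function $L''$ is positive somewhere on $x(I)$. Let $I$ shrink slowly. □

**Example 1.** For the sphere with $n\ge6$, the variable $\ell/2$ has the $\mathrm{Beta}(\frac{n-1}2,\frac{n-1}2)$ distribution. Hence

$$
m=\frac{n-2}{n-3},\qquad s^2=\frac{n-1}{(n-2)(n-5)}.
$$

The marginal log-density of $\widetilde{\boldsymbol S}_{n,c}$ therefore has positive second derivative at a point

$$
x_c=\frac1{n-2}+(1+o(1))\,\frac{n-3}{n-2}\sqrt{\frac{(n-1)\log c}{2(n-2)c}} .
$$

For $\widetilde{\boldsymbol B}_{n,c}$ with $n\ge4$, replace $n$ by $n+2$. The defect then approaches $1/n$. □

So far the dimension has been fixed. For spheres of high dimension, the restriction on $c$ can be removed. The proof is in Appendix C.

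**Theorem 3.3.** *There is $n_0$ such that, if $n\ge n_0$, then $\widetilde{\boldsymbol S}_{n,c}$ is not log-concave for any $c>0$.*

Finally, no other convex body avoids the failure found in Corollary 3.1.

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^n$ be a compact convex set with nonempty interior. Let $\boldsymbol\alpha$ be either normalized volume on $\Omega$, with $n\ge4$, or normalized surface area on $\partial\Omega$, with $n\ge6$. There is $\delta_0>0$ such that, for all large $c$, the mean of the Ferguson–Dirichlet process with parameter $c\boldsymbol\alpha$ is not log-concave, even up to the factor $c^{\delta_0}$.*

**Proof.** Choose a ball that contains $\Omega$ and whose boundary touches $\Omega$ at a point $\boldsymbol p$. After a rigid motion, the ball lies in $\{y_1\le1\}$ and $p_1=1$. The cap $\Omega_t=\Omega\cap\{y_1\ge1-t\}$ lies in a cap of the ball, and convexity gives

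$$
\Omega_{2t}\subset\boldsymbol p+2(\Omega_t-\boldsymbol p).
$$

Volume and surface area are monotone on convex bodies. Thus $\Omega_t$ has volume $O(t^{(n+1)/2})$ and surface area $O(t^{(n-1)/2})$, and each grows by a bounded factor when $t$ is doubled.

The set $\partial\Omega\cap\Omega_t$ projects onto the flat base of the cap, so it carries at least half of the surface area of $\Omega_t$. In both cases, therefore, the first margin of $\boldsymbol\alpha$ satisfies (8). Lemma 3.5(ii) and Prékopa's theorem finish the proof. □

## 4. Conclusions

For large total mass, five is the highest ambient dimension in which the mean over a sphere is log-concave, and three is the highest for a ball. Above these dimensions, log-concavity fails for the uniform parameter on the surface, respectively the interior, of every convex body. In particular, a log-concave parameter with compact support need not give a log-concave mean, however large its total mass.

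We have not determined how large $c$ must be in Corollary 3.1, nor the least $n_0$ in Theorem 3.3. It would be interesting to know whether $c\ge1$, which suffices for the circle, also suffices for the spheres with $n=3,4,5$.

## Appendix A. Proof of Lemma 3.2

Let $\|\cdot\|$ be the supremum norm on $[0,\infty)$. The Landau–Kolmogorov inequality [5, Chapter 2, Section 5] states that

$$
\|q^{(j)}\|\le C_N\|q\|^{1-j/N}\|q^{(N)}\|^{j/N}\qquad(0<j<N).
$$

In both parts of the lemma $\|q\|=q(0)$. Hence, for each fixed $N\ge5$,

$$
\rho\le C\big(\|q^{(N)}\|/q(0)\big)^{1/N}. \tag{A.1}
$$

Constants, and the meaning of "large $c$", may depend on $N$.

By (5), we have $-1\le\eta\le C/\ell$, and $\eta\le-\kappa$ on $[-1,-1/2]$. Thus $|\phi(it)|\le(1+\kappa t^2)^{-\theta c/2}$, and Fourier inversion gives

$$
q^{(N)}(v)=\frac1\pi\operatorname{Im}\int_0^{i\infty}(-z)^Ne^{-zv}\phi(z)\,dz. \tag{A.2}
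$$

It follows that $\|q^{(N)}\|\le Cc^{-(N+1)/2}$, and that the range $|z|\ge1$ contributes $O(e^{-\kappa c})$ to (A.2).

Put $\gamma=1$ if $a>1$, and $\gamma=3a/4$ if $a\le1$. Then $\gamma<a$ and $\gamma\le1$, so $V=\Gamma\eta$ satisfies

$$
E|V|^\gamma\le\int|v|^\gamma\nu(dv)\le Cc.
$$

With $M_0=c^{2/\gamma}$, we get $P(|V|\le M_0/2)\ge3/4$ for large $c$. In part (i), this gives $q(0)\ge3/(4M_0)$. Inequality (A.1) with large $N$ now proves (i).

We turn to (ii), where $\epsilon\le1$ and $\eta=\epsilon/\ell-1$. For $M\ge1$,

$$
\alpha(\eta>M)\asymp(\epsilon/M)^a,\qquad\nu([M,2M])\asymp c(\epsilon/M)^a. \tag{A.3}
$$

The first relation follows from (3). For the second, note that when $v>0$ the inner integral in (2) lies between $e^{-1}\alpha(\eta>v)$ and $\int e^{-v\ell/\epsilon}d\alpha\le C(\epsilon/v)^a$.

Suppose that Lemma 2.2 applies with $M\ge1$ and $v_0+M/2\ge0$. Since $q$ is nonincreasing on $[0,\infty)$, it yields

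$$
q(0)\ge\kappa c\,\epsilon^aM^{-a-1}. \tag{A.4}
$$

Taking $v_0=0$ and $M=M_0$, we obtain

$$
q(0)\ge\epsilon^ac^{-K}, \tag{A.5}
$$

where $K$ depends only on $a$. Put $\omega=\epsilon^ac^{1-\gamma}$. We distinguish three cases, using a small constant $\omega_0$ chosen in the first.

*Case 1: $\omega\le\omega_0$.* Factor $\phi=\phi_+\phi_-$ according to the sets $\{\eta>0\}$ and $\{\eta\le0\}$. The density corresponding to $\phi_-$ is of class $C^N$ and vanishes on $[0,\infty)$. For $v\ge0$, we may therefore replace $\phi$ in (A.2) by $\phi_-(\phi_+-1)$.

Let $\pi/3\le\arg z\le\pi/2$, $t=|z|$ and $\tau=\log(1+t)$. By (3), $\int_{\ell<\epsilon}(\epsilon/\ell)^\gamma d\alpha\le C\epsilon^a$. Treating $t\le1$ and $t\ge1$ separately, we find

$$
|\log\phi_+(z)|\le Cc\int_{\ell<\epsilon}\log\Big(1+\frac{t\epsilon}{\ell}\Big)d\alpha\le Cc\epsilon^a(\tau^\gamma+\tau)\le C\omega(1+c\tau).
$$

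In this sector $|\phi_-(z)|\le(1+\kappa t^2)^{-\theta c/2}$. On the ray $\arg z=\pi/3$, we also have $|\phi_-(z)|\le e^{-\kappa c\tau}$.

If $\omega_0$ is small enough, we can rotate the path of integration to this ray. Using $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$, we get

$$
\|q^{(N)}\|\le C\omega\int_0^\infty t^N(1+t)^{-\kappa c}\,dt\le C\epsilon^ac^{-N}.
$$

By (A.1) and (A.5), $\rho\le Cc^{-1+K/N}$. This is $o(c^{-1/2})$ for large $N$.

*Case 2: $\omega>\omega_0$ and $a<2$.* For $0<t\le1$, relation (A.3) gives

$$
|\phi(it)|\le2^{-c\alpha(\eta>1/t)/2}\le\exp(-\kappa c^\gamma t^a).
$$

Hence $\|q^{(N)}\|\le Cc^{-(N+1)\gamma/a}$. Also $q(0)\ge\kappa c^{-K-1}$ by (A.5). Since $\gamma/a>1/2$, a large $N$ again gives $\rho=o(c^{-1/2})$.

*Case 3: $\omega>\omega_0$ and $a\ge2$.* Now $\gamma=1$, so $\epsilon\ge\kappa$. Put $u=-EV=cm(x-x^*)$, and define

$$
\begin{aligned}
\sigma&=\sqrt{c\log c},&\Lambda(t)&=ct^2\log(2/t)&&\text{if }a=2,\\
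\sigma&=\sqrt c,&\Lambda(t)&=ct^2&&\text{if }a>2.
\end{aligned}
$$

Integrating the tail estimate in (A.3) shows that, for $0<t\le1$,

$$
c\int\min(t^2\eta^2,1)\,d\alpha\asymp c\int\min(t^2\eta^2,t|\eta|)\,d\alpha\asymp\Lambda(t). \tag{A.6}
$$

Splitting at $t=c^{-1/4}$ gives $\int_0^1t^Ne^{-\kappa\Lambda(t)}dt\le C\sigma^{-N-1}$. We claim that

$$
\|q^{(N)}\|\le CR^{-N-1},\qquad R=\sigma+\max(u,0). \tag{A.7}
$$

For $u\le0$, this follows from (A.2), because $|\phi(it)|\le e^{-\kappa\Lambda(t)}$ for $0<t\le1$.

For $u>0$, deform the path in (A.2) to the segment from $0$ to $e^{i\pi/3}$, followed by a vertical half-line. The deformation is valid because, between the two paths, $|1-z\eta|\ge\sqrt3/2$ for all $y$, while $|1-z\eta|\ge\kappa\operatorname{Im}z$ for $y\in[-1,-1/2]$.

The function $r+\log(1-r+r^2)$ vanishes at zero and has derivative $r(1+r)/(1-r+r^2)$. It is therefore at least $\kappa\min(r^2,1)$ for $r\ge-1$. Taking $r=t\eta$, we obtain

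$$
|\phi(te^{i\pi/3})|\le\exp\{-ut/2-\kappa\Lambda(t)\}\qquad(0<t\le1).
$$

So the segment contributes $O(R^{-N-1})$. On the half-line $z=1/2+it$, $t\ge\sqrt3/2$, every factor $|1-z\eta|$ is nondecreasing in $t$, and

$$
|\phi(z)|\le e^{-\kappa c}\{1+\kappa(t^2-3/4)\}^{-\theta c/2}.
$$

This part contributes $O(e^{-\kappa c})$. Since $R\le Cc$, the claim (A.7) follows.

Suppose that $a>2$. Since $x$ is regular and $m\ge1$, we have $|u|\ge c^{1/2+\delta}$, whereas $\operatorname{Var}V\le Cc$. If $u<0$, then $V\in[|u|/2,3|u|/2]$ with probability tending to one. By monotonicity of $q$, the interval $[0,|u|/2]$ would have at least half that probability, which is impossible. Thus $u\ge c^{1/2+\delta}$. Now (A.1), (A.5) and (A.7) give $\rho\le Cc^{-1/2-\delta+K/N}$, which suffices for large $N$.

Finally, suppose that $a=2$. By (1) and (A.6), $|\log Ee^{it(V+u)}|\le C\Lambda(|t|)$ for $|t|\le1$. The truncation inequality for characteristic functions states that

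$$
P(|V+u|>2/T)\le2\sup_{|t|\le T}\big|1-Ee^{it(V+u)}\big|.
$$

It provides a constant $C_1\ge2$ such that $P(|V+u|\le C_1\sigma/2)\ge3/4$ for large $c$.

Take $v_0=-u$ and $M=C_1R$. Then $v_0+M/2\ge0$ and $\nu([M,2M])\le C/\log c$. So (A.4) applies and gives $q(0)\ge\kappa cR^{-3}$. With $N=5$, we conclude that

$$
\rho\le C(cR^3)^{-1/5}\le Cc^{-1/2}(\log c)^{-3/10}.\qquad\square
$$

## Appendix B. Proof of Lemma 3.4

Call a jump of $V$ *large* if its absolute value exceeds $M=s\sqrt c/\log c$. Let $V'$ be the sum of the other jumps. Put $\mu_p=\int|\eta/s|^pd\alpha$, which is finite for $2<p<a$. By (2),

$$
\int_{|v|>M}|v|^j\nu(dv)\le C_p\,\mu_p\,(s\sqrt c)^j\,c^{1-p/2}(\log c)^p\qquad(j=0,1,2), \tag{B.1}
$$

where $C_p$ depends only on $p$. Hence $EV'=o(s\sqrt c)$ and $\int_{|v|\le M}v^2\nu(dv)\sim cs^2$.

For fixed real $\lambda$, put $\tau=\lambda\log c/w$. Since $\tau M\to0$,

$$
\log Ee^{\tau V'}=\tau EV'+\int_{|v|\le M}(e^{\tau v}-1-\tau v)\,\nu(dv)=\Big(\frac{\lambda^2}2+o(1)\Big)\log c.
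$$

By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $V'/w$ satisfies a large deviation principle with speed $\log c$ and rate $t^2/2$. In particular, $V'/w\to0$ in probability, and

$$
P(t_1\le V'/w\le t_2)=c^{-t_1^2/2+o(1)}. \tag{B.2}
$$

We next estimate the large jumps. By (8) and (9), $cF(r)=c^{-\beta+o(1)}$ whenever $r=c^{-1/2+o(1)}$. Since $\eta\ge-1$, the large negative jumps have total intensity $O(ce^{-M})$. For the positive ones,

$$
\nu((M,\infty))\le c\int_0^\infty F\Big(\frac t{mM}\Big)\frac{e^{-t}}t\,dt\le c^{-\beta+o(1)}.
$$

To obtain the last bound, use the first inequality in (8) for $t\le c^{-\beta-1}$, monotonicity of $F$ for $c^{-\beta-1}\le t\le1$, and the consequence $F(tr)\le Ct^CF(r)$ of (8) for $t\ge1$. In the other direction, (2) gives

$$
\nu([t_1w,t_2w])\ge c\,e^{-t_2}\log(t_2/t_1)\,\alpha(\eta\ge w)=c^{-\beta+o(1)}.
$$

The probability $P(t_1\le V/w\le t_2)$ is at most the probability in (B.2) plus the probability of a large jump. For a lower bound, consider two events:

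- There is no large jump, and $V'/w\in[t_1,t_2]$.
- There is exactly one large jump, it lies in the middle third of $[t_1w,t_2w]$, and $|V'|\le(t_2-t_1)w/3$.

The large jumps are independent of $V'$, so these events have probabilities $c^{-t_1^2/2+o(1)}$ and $c^{-\beta+o(1)}$. This proves the stated estimate for $V/w$.

Finally, $|G/c-1|\le c^{-1/4}$ outside an event whose probability is smaller than every power of $c$. When this inequality holds and either $Z$ or $V/w$ lies in a fixed compact subset of $(0,\infty)$, their ratio is $1+o(1)$. Since $J$ is continuous, the estimate passes to $Z$. □

## Appendix C. Proof of Theorem 3.3

Suppose that $\boldsymbol X=\widetilde{\boldsymbol S}_{n,c}$ is log-concave along a sequence of pairs $(n,c)$ with $n\to\infty$. In this appendix, constants do not depend on $n$.

We first show that $c\ge n^2/36$ eventually. By Sethuraman's representation [21], $\boldsymbol X=\sum_iW_i\boldsymbol Y_i$. Here the $\boldsymbol Y_i$ are independent uniform directions, independent of the weights, and $W_1\sim\mathrm{Beta}(1,c)$. Thus

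$$
P(|\boldsymbol X|>1-2t)\ge P(W_1>1-t)=t^c\qquad(0<t<1/2).
$$

A log-concave density is bounded, so letting $t\to0$ shows that $c\ge1$.

For an integrable log-concave function $g$ on $[0,\infty)$, the sequence $\int_0^\infty r^jg(r)\,dr/j!$ is log-concave [13]. Apply this to the radial profile of the density of $\boldsymbol X$, and use $E|\boldsymbol X|^2=1/(c+1)$. For every integer $k\ge1$, we get

$$
E\Big(\sum_iW_i^2\Big)^k\le E|\boldsymbol X|^{2k}\le\Big(1+\frac{2k}n\Big)^{2k}(c+1)^{-k}. \tag{C.1}
$$

The first inequality is Jensen's inequality, applied conditionally on the weights.

For $k=2$, the left side of (C.1) is $(c+6)/\{(c+1)(c+2)(c+3)\}$. Hence $2c/\{(c+2)(c+3)\}=O(1/n)$, and so $c\to\infty$. For general $k$, the left side is at least

$$
EW_1^{2k}=\frac{(2k)!}{(c+1)\cdots(c+2k)}\ge\Big(\frac{2k}{e(c+2k)}\Big)^{2k}.
$$

Taking $k=\lceil3\sqrt c\,\rceil$ gives $6/e-o(1)\le1+6\sqrt c/n$. Since $6/e>2$, we have $c\ge n^2/36$ eventually.

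Now use the notation (10) for the first margin. By Example 1, $s^2\sim1/n$, $x^*=1/(n-2)$ and $\eta=(y-x^*)/\ell$. For each fixed $p$, the beta integrals give $\int|y|^pd\alpha=O(n^{-p/2})$ and $\int\ell^{-p}d\alpha=O(1)$ as $n\to\infty$. By the Cauchy–Schwarz inequality, every $\mu_p$ stays bounded.

The proof of (B.2) therefore remains valid. By (B.1), the probability of a large jump is smaller than every power of $c$. The last paragraph of Appendix B then gives, for fixed $0<t_1<t_2$,

$$
P(t_1\le Z\le t_2)=c^{-t_1^2/2+o(1)}. \tag{C.2}
$$

Apply Lemma 2.2 with $v_0=0$ and $M=4nw$, noting that $M=o(c)$. Its hypotheses hold because $\int v^2\nu(dv)=\operatorname{Var}V=cs^2=o(M^2)$. The sphere can be covered by $c^n$ caps of height $1/c$, so (2) gives

$$
\nu([M,2M])\ge\kappa c\,\alpha(\eta\ge M)\ge\kappa c\,F(1/c)\ge\kappa c^{1-n}.
$$

Thus $P(2n\le V/w\le10n)\ge c^{-n}$ eventually. Also $P(|G/c-1|>1/4)\le2e^{-\kappa c}=o(c^{-n})$, because $n\le6\sqrt c$. It follows that

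$$
P(n\le Z\le20n)\ge c^{-n}/2. \tag{C.3}
$$

On $[0,20n]$, the second derivative of $-c\log(1-tw/c)$ is eventually at most $2s^2\log c$. Since $f$ is log-concave, (11) shows that

$$
\psi(t)=\frac{\log p_c(t)}{\log c}-s^2t^2
$$

is concave on this interval. By (C.2), $\psi\ge-1$ somewhere in $[1,2]$. By (C.3), $\psi\ge-500n$ somewhere in $[n,20n]$. Concavity gives $\psi(t)\ge-1-500t$ for $2\le t\le n$. For fixed $T\ge2$ and large $n$, we conclude that

$$
P(T\le Z\le T+1)\ge c^{-1-500(T+1)}.
$$

This contradicts (C.2) when $T=2000$. □
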